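\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title[Approximation threshold for finite fuel games]
{A sharp approximation threshold for finite fuel games on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $N$-player finite fuel game of Guo, Tang and Xu, in which players
draw fuel proportionally from a network of tanks. We take independent Brownian
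noises, quadratic distance-to-the-mean costs and unit discount rate. Let $V$ be
the infimum of the total cost over approximate Nash equilibria, which is also the
social optimum. We first show that $D\le V\le D+N-1$ on every network, where $D$
is the value of a convex quadratic program and $N-1$ is the cost of leaving the
noise uncontrolled. We then show that for every $\eta\in(0,1/2)$ it is NP-hard to
distinguish $V\le\eta N$ from $V\ge(1-\eta)N$, even when $D=0$ and the degrees and
data are bounded in terms of $\eta$. If all players start at the same point, $V$
remains NP-hard to approximate within a factor $c\log N$, for some $c>0$. Finally,
with no complexity assumption, we construct two networks with the same local
structure whose values lie near opposite ends of the interval.
\end{abstract}

\maketitle

\section{Introduction}

The finite fuel problem \cite{BC,BSW} asks how to keep a Brownian motion near the
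origin with a bounded total amount of control. It is one of the few
two-dimensional singular control problems with a closed-form solution. Guo, Tang
and Xu \cite{GTX} turned it into an $N$-player game, called game $\pmb C$, in which
the fuel is stored in $M$ tanks and a $0$--$1$ matrix $A$ records who can reach
which tank. In this paper we determine how accurately an efficiently computable
formula can describe the best outcome of this game.

We work with the basic case of the model. Player $i$ has position
\[
X^i_t=x^i+B^i_t+\xi^i_t ,
\]
where the $B^i$ are independent Brownian motions. She chooses the finite variation
process $\xi^i$ to minimize
\[
J^i=\E\int_0^\infty e^{-t}\,(X^i_t-\bar X_t)^2\,dt ,
\]
where $\bar X_t$ is the mean position. Each unit of displacement uses one unit of
fuel, taken from her tanks in proportion to their current levels. The initial
levels are $y^1,\dots,y^M$.

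Under a hypothesis on the initial jumps, called H3-$\mathbf C$,
\cite[Theorem 6.1]{GTX} states an explicit Nash equilibrium (NE). In the common
waiting region, the stated cost of player $i$ depends on the network only through
the total fuel $\sum_j a_{ij}y^j$ within her reach. The hypothesis is verified there
for two players with one tank. We ask how much of such a description can survive
for general networks and positions, if one accepts an approximate answer and allows
any formula that can be evaluated in polynomial time. The quantity we study is the
infimum $V$ of $\sum_iJ^i$ over $\eps$-NEs. It does not depend on $\eps>0$, and it
equals the infimum over all admissible controls (Proposition \ref{prop:pot}).

\smallskip
\paragraph{\bf Main contributions.}
(i) On every network, $D\le V\le D+N-1$, where $D$ is the value of a convex
quadratic program (Theorem \ref{thm:sandwich}). The upper bound comes from a policy
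that makes at most $2N-1$ initial jumps and then ignores the noise. Thus $V$ can be
computed in polynomial time with additive error $(N-1)/2$.

(ii) The constant $1/2$ is optimal unless $\mathrm P=\mathrm{NP}$
(Theorem \ref{thm:main}). For every $\eta\in(0,1/2)$, it is NP-hard to distinguish
games in which all players can simultaneously have cost at most $\eta$ from games in
which every policy has average cost at least $1-\eta$. This holds with $D=0$, and
with degrees and data bounded in terms of $\eta$. So it is NP-hard to tell whether
control can remove almost all of the cost of the noise or almost none of it. If the
data are unrestricted and written in binary, then $V$ is NP-hard to approximate
within a factor $2^{N^{1-\gamma}}$ for every $\gamma\in(0,1)$
(Theorem \ref{thm:mult}).

(iii) The games in (ii) use large initial displacements. If all players start at
the origin, $V$ is still NP-hard to approximate within a factor $c\log N$, for some
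$c>0$. Unless NP has quasi-polynomial time algorithms, the factor
$2^{\log^{1-\gamma}N}$ cannot be achieved in polynomial time either
(Theorem \ref{thm:origin}).

(iv) With no complexity assumption, the two cases in (ii) occur for two games with
the same positions, the same fuel within reach of each player, and the same local
network structure (Theorem \ref{thm:local}).

\smallskip
The source of (ii) is the order in which the players move. Under the proportional
rule, a player who draws heavily on one tank draws equally heavily on all her
tanks. When two players need a common tank, the order of their jumps therefore
decides which of their other tanks survive. Without noise this causes no
difficulty, because all demands can be met at the start in a suitable order. Noise
creates demands that cannot be met in advance, and then one has to choose which
tanks to preserve.

Our results concern the best achievable cost on general networks. We do not claim
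that exact NEs exist, that it is hard to find some inefficient equilibrium, or that
the pooling and dividing games of \cite{GTX} are hard.

\smallskip
\paragraph{\bf Related work.}
The closest work is \cite{GTX}. Other $N$-player games of singular control are
studied in \cite{DF,GX}, and a mean field game with finite fuel in \cite{CDGL}.
Cont, Guo and Xu \cite{CGX} characterize Pareto optima through a regulator's
problem. In their model there is no fuel network and that problem is convex. Ata,
Harrison and Si \cite{AHS} give a numerical method for multidimensional singular
control. We know of no earlier complexity lower bound for finite fuel games.

Selecting a best equilibrium is NP-hard for bimatrix games \cite{GZ}, and the
control of discrete queueing networks is intractable \cite{PT}. In those results the
payoffs or the dynamics are part of the input. Here both are fixed, and the input is
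only the access matrix and the initial state. Statement (ii), that a naive policy
gives the optimal efficient estimate, is modeled on approximation resistance
\cite{Has}. Its proof uses the PCP theorem \cite{ALMSS,AS} and parallel repetition
\cite{Raz}. Proposition \ref{prop:pot} is the usual potential game argument
\cite{MS}. Lemma \ref{lem:order} adapts the proof of Hall's theorem by Halmos and
Vaughan \cite{HV}. A related fact, that proportional allocation with suitable
weights gives nearly optimal matchings, appears in \cite{AZM}.

\smallskip
\paragraph{\bf Notations and organization.}
The \emph{users} of tank $j$ are the players $i$ with $a_{ij}=1$. A tank is
\emph{private} if it has one user. For a set $T$ of players, $\mathcal R(T)$ is the
set of tanks with a user in $T$. For $x\in\R^N$ and a nonempty set $U$ of players,
$P_Ux$ is the vector $(x^i)_{i\in U}$ with its mean subtracted. We write $P$ when
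$U$ contains all players. Since $\|Px\|^2=\min_c\sum_i(x^i-c)^2$,
\begin{equation}\label{eq:proj}
\|P_Ux\|^2\le\|Px\|^2\le\|x\|^2,\qquad
\sum_{\{i,i'\}}(x^i-x^{i'})^2\le2\|Px\|^2 ,
\end{equation}
where the sum is over any family of disjoint pairs. To approximate $V$ within a
factor $\lambda$ is to output a number in $[V/\lambda,\lambda V]$.

Section \ref{sec:setup} defines the game, and Section \ref{sec:tools} gives
estimates valid on every network. Section \ref{sec:static} proves (i),
Section \ref{sec:hard} proves (ii), and Section \ref{sec:origin} proves (iii).
Section \ref{sec:compare} proves (iv) and returns to the formula of \cite{GTX}.

\section{Problem Setup}\label{sec:setup}

\noindent{\bf Controlled dynamics.}
An instance is a triple $(A,x,y)$, where $N\ge2$, the matrix
$A\in\{0,1\}^{N\times M}$ has no zero row or column, $x\in\R^N$ and $y\in\R_+^M$.
On a filtered probability space with a standard $N$-dimensional
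$(\mathcal F_t)$-Brownian motion $B$, set
\[
X_t=x+B_t+\xi_t,\qquad \xi^i=\xi^{i+}-\xi^{i-},\qquad
\check\xi^i=\xi^{i+}+\xi^{i-} .
\]
The processes $\xi^{i\pm}$ are adapted, c\`adl\`ag and non-decreasing, and vanish at
$0-$. As in \cite{GTX}, the filtered space may be chosen along with the controls.

\smallskip
\noindent{\bf Admissible control policies.}
The fuel levels satisfy $Y_{0-}=y$ and
\begin{equation}\label{eq:fuel}
Y^j_t=y^j-\sum_{i}f_{ij}(t),\qquad
f_{ij}(t):=\int_{[0,t]}\frac{a_{ij}Y^j_{s-}}{S^i_{s-}}\,d\check\xi^i_s,\qquad
S^i_t:=\sum_ja_{ij}Y^j_t ,
\end{equation}
with $0/0=0$. A profile $\xi$ is \emph{admissible} if \eqref{eq:fuel} has an adapted
non-negative solution for which $d\check\xi^i$ puts no mass on
$\{s:S^i_{s-}=0\}$. The last condition is the rule, given in words in \cite{GTX},
that a player without fuel stops.

Simultaneous jumps of two players are excluded in \cite{GTX}. Our results hold with
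or without this restriction. The lower bounds do not use it, and in the profiles
that we construct the jumps occur at distinct deterministic times.

\smallskip
\noindent{\bf Game objective.}
The individual cost, the total cost and its infimum are
\[
J^i(\xi)=\E\int_0^\infty e^{-t}(X^i_t-\bar X_t)^2dt,\qquad
J(\xi)=\E\int_0^\infty e^{-t}\|PX_t\|^2dt,\qquad
V=\inf_{\xi\text{ admissible}}J(\xi).
\]
This is game $\pmb C$ under Assumptions H1$'$--H2$'$ of \cite{GTX}, with $h(z)=z^2$
and $\alpha=1$. By Brownian scaling, the value for a discount rate $\alpha$ is
$\alpha^{-2}V(A,\sqrt\alpha\,x,\sqrt\alpha\,y)$.

\smallskip
\noindent{\bf Game criterion.}
An admissible profile $\xi$ is an \emph{$\eps$-NE} if
$J^i(\xi)\le J^i(\xi^{-i},\zeta^i)+\eps$ for every $i$ and every $\zeta^i$ such that
$(\xi^{-i},\zeta^i)$ is admissible. For $\eps=0$ this is
\cite[Definition 2.1]{GTX}.

\begin{proposition}\label{prop:pot}
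For every $\eps>0$, $V$ is the infimum of $J$ over the $\eps$-NEs.
\end{proposition}

\begin{proof}
Let $U$ consist of all players but $i$. Then
$\|Px\|^2=\frac N{N-1}(x^i-\bar x)^2+\|P_Ux\|^2$. A deviation of player $i$ does not
change $P_UX$, so it changes $J^i$ by $\frac{N-1}N$ times the change in $J$. Hence
every admissible profile with $J\le V+\eps$ is an $\eps$-NE.
\end{proof}

\begin{definition}
An instance is \emph{$\eta$-good} if some admissible profile has $J^i\le\eta$ for
all $i$. It is \emph{$\eta$-bad} if $V\ge(1-\eta)N$.
\end{definition}

These two cases do not depend on the equilibrium concept. In a good instance no
player can gain more than $\eta$, however the others react, because costs are
non-negative. In a bad instance the bound applies to every admissible outcome,
including those of feedback strategies.

\section{General Estimates: Fuel Levels and the Cost of Noise}\label{sec:tools}

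\subsection{Fuel levels}
For an admissible profile, \eqref{eq:fuel} gives
\begin{equation}\label{eq:account}
\sum_jf_{ij}(t)=\check\xi^i_t,\qquad \sum_if_{ij}(t)\le y^j,\qquad
\check\xi^i_\infty-\check\xi^i_t\le S^i_t .
\end{equation}
If player $i$ has a private tank that is initially nonempty, let $s^i_t\in[0,1]$ be
the fraction of it that remains at time $t$. These fractions bound the levels of the
shared tanks.

\begin{lemma}\label{lem:product}
Let $I$ be a set of users of tank $j$, each having such a private tank. Then every
admissible profile satisfies $Y^j_t\le y^j\prod_{i\in I}s^i_t$.
\end{lemma}

\begin{proof}
Fix a path, and assume $Y^j_t>0$. For each user $i$ of tank $j$ we have
$S^i_{u-}\ge Y^j_t$ on $[0,t]$. So $d\tau^i_u:=d\check\xi^i_u/S^i_{u-}$ is a finite
measure on $[0,t]$. By \eqref{eq:fuel}, $dY^j=-Y^j_-\sum_id\tau^i$, where the sum is
over the users of $j$, and $ds^i=-s^i_-\,d\tau^i$ for $i\in I$. Writing $\tau^{i,c}$
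for the continuous part, we obtain
\[
Y^j_t=y^je^{-\sum_i\tau^{i,c}_t}\prod_{u\le t}\Big(1-\sum_i\Delta\tau^i_u\Big),
\qquad
s^i_t=e^{-\tau^{i,c}_t}\prod_{u\le t}(1-\Delta\tau^i_u).
\]
All factors are positive, since $Y^j$ is positive on $[0,t]$. The claim follows from
$1-\sum_i\Delta\tau^i_u\le\prod_{i\in I}(1-\Delta\tau^i_u)$.
\end{proof}

We will check admissibility of continuous controls as follows. The coefficients in
\eqref{eq:fuel} are locally Lipschitz where all $S^i$ are positive. So there is a
unique adapted solution as long as the $S^i$ stay away from zero, and it is
non-negative by the exponential formula above. It therefore suffices to give each
player one tank whose level has an a priori positive lower bound.

\subsection{The cost of noise}
A player with much fuel can cancel almost all of her noise. The following estimate
can be read from the explicit solution in \cite{BSW}. A direct proof is in
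Appendix A. Put $C_0=1024$.

\begin{lemma}\label{lem:one}
Let $B$ be a one-dimensional Brownian motion and $F>0$. There is a continuous
adapted process $\zeta$, with $\zeta_0=0$ and total variation at most $F$, such that
\[
\E\int_0^\infty e^{-t}(B_t+\zeta_t)^2dt\le C_0F^{-2}.
\]
\end{lemma}

Conversely, players who run out of fuel pay for their later noise, whatever they did
before and whatever the others do.

\begin{lemma}\label{lem:dry}
Fix $t_0\ge0$, $\eps\in(0,1/4]$ and an admissible profile. Let
$U=\{i:S^i_{t_0}\le\eps\}$. Then
\[
J\ge e^{-t_0}(1-3\eps)\,\E(|U|-1)^+ .
\]
\end{lemma}

\begin{proof}
Condition on $\mathcal F_{t_0}$, which determines $U$, and suppose $|U|\ge2$. For
$t\ge t_0$ write $P_UX_t=a+b$, where
\[
a=P_U(X_{t_0}+B_t-B_{t_0}),\qquad b=P_U(\xi_t-\xi_{t_0}).
\]
The conditional mean of $\|a\|^2$ is at least $(|U|-1)(t-t_0)$. By
\eqref{eq:account}, $\|b\|^2\le\eps^2|U|$. By \eqref{eq:proj},
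\[
\|PX_t\|^2\ge\|a+b\|^2\ge(1-\eps)\|a\|^2-\|b\|^2/\eps .
\]
Hence the conditional cost after $t_0$ is at least
$e^{-t_0}[(1-\eps)(|U|-1)-\eps|U|]$. Now use $|U|\le2(|U|-1)$.
\end{proof}

\section{Approximation by the Noiseless Game}\label{sec:static}

Suppose that there were no noise, and that the players could choose which of their
tanks to use. The least total cost would then be
\begin{equation}\label{eq:D}
D:=\min\Big\{\|P(x+z)\|^2:\ |z^i|\le\sum_ja_{ij}g_{ij},\quad
\sum_ia_{ij}g_{ij}\le y^j,\quad g_{ij}\ge0\Big\}.
\end{equation}
This is a convex quadratic program, so for rational data it can be solved exactly in
polynomial time \cite{KTK}. We first show that the proportional rule can deliver
any of these displacements.

\subsection{Ordering the jumps}
A \emph{withdrawal} of an amount $u\in(0,S^i]$ by player $i$ multiplies each of her
tanks by $1-u/S^i$. This is the effect of a jump of size $u$ in \eqref{eq:fuel}. We
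write $d(T)=\sum_{i\in T}d^i$, and similarly for fuel levels.

\begin{lemma}\label{lem:order}
Let $d\in\R^N_+$ satisfy $d(T)\le y(\mathcal R(T))$ for every set $T$ of players.
Then some sequence of at most $2N-1$ withdrawals gives each player $i$ exactly
$d^i$ in total.
\end{lemma}

\begin{proof}
We use induction on the number of players. The case of one player is clear. Call
$y(\mathcal R(T))-d(T)$ the slack of $T$. Let player $1$ withdraw $u\in[0,d^1]$,
and reduce her demand by $u$. Each slack is an affine function of $u$, and it is
constant if $1\in T$. Take the largest $u$ for which all slacks are non-negative.
From now on $d$ and $y$ denote the remaining demands and levels.

If player $1$ has been fully served, apply the induction hypothesis to the others.
Otherwise some nonempty set $T$ with $1\notin T$ has zero slack. Serve $T$ by
induction. This empties $\mathcal R(T)$ and leaves the other tanks unchanged. The
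fuel then within reach of a set $T'$ disjoint from $T$ is
\[
y(\mathcal R(T\cup T'))-y(\mathcal R(T))\ge d(T\cup T')-d(T)=d(T').
\]
So the complement of $T$ can also be served by induction. The number of withdrawals
is at most $1+(2|T|-1)+(2(N-|T|)-1)=2N-1$.
\end{proof}

\subsection{Bounds on the game value}

\begin{theorem}\label{thm:sandwich}
Every instance satisfies $D\le V\le D+N-1$. In particular, for rational data, $V$
can be computed in polynomial time with additive error at most $(N-1)/2$.
\end{theorem}

\begin{proof}
For an admissible profile and a time $t$, the choice $z=\E\xi_t$,
$g_{ij}=\E f_{ij}(t)$ is feasible in \eqref{eq:D}, by \eqref{eq:account}. Jensen's
inequality gives $\E\|PX_t\|^2\ge D$. Hence $V\ge D$.

Let $z$ be optimal in \eqref{eq:D}. Lemma \ref{lem:order} applies to $d^i=|z^i|$.
Carry out its withdrawals at distinct times in $(0,\delta)$, with player $i$ jumping
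in the direction of $z^i$, and apply no other control. For $t\ge\delta$ we have
$\E\|PX_t\|^2=D+(N-1)t$. Letting $\delta\to0$ gives $V\le D+N-1$. The required
estimate is $D+(N-1)/2$.
\end{proof}

\section{The Approximation Threshold for Game $\pmb C$}\label{sec:hard}

Section \ref{ss:net} builds a game from a system of Boolean constraints.
Section \ref{ss:val} estimates its value, and Section \ref{ss:thr} deduces the
hardness results.

\subsection{Construction of the network}\label{ss:net}
A \emph{$(k,q)$-system} $\Phi$ has $p$ Boolean variables and $m$ constraints, with
repetitions allowed. Each constraint involves $k$ distinct variables and has a
nonempty list of accepted assignments to them. Each variable occurs in at least one
and at most $q$ constraints. Let $\viol(\Phi)$ be the least number of constraints
violated by an assignment to all the variables.

Fix an integer $F\ge1$ and a number $\eps\in(0,1/4]$ such that $1/\eps$ is an
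integer. Let $n$ be the least positive even integer with
\begin{equation}\label{eq:n}
3\cdot2^{k-n}\,W\le\eps,\qquad\text{where } W:=2(nk+1)F .
\end{equation}
Note that $n$ depends only on $k$, $F$ and $\eps$. Define
\[
Z=3^{nk}W,\qquad \Sigma=q2^kZ,\qquad \Lambda=3q/\eps,\qquad
L=nk(4W+\Lambda+\Sigma),\qquad d=4L-2W .
\]
The game $\mathcal G(\Phi,F,\eps)$ has $N=m+2np$ players and the following network.
\begin{itemize}[leftmargin=2em,itemsep=3pt]
\item For each variable $v$ and each $r\in\{1,\dots,n\}$ there is a \emph{pair} of
players $(v,r,0)$ and $(v,r,1)$. Player $(v,r,b)$ starts at $(-1)^{r+b}d$. The pair
has three tanks of size $3L$: one private tank for each member, and one common tank
used only by the two members.
\item For each constraint $C$ there is a player, also called $C$, who starts at $0$.
\item For each constraint $C$ and each assignment $\sigma$ that it accepts, there is
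a \emph{signal tank} $(C,\sigma)$ of size $Z$. Its users are $C$ and the $nk$
players $(v,r,\sigma(v))$, where $v$ is a variable of $C$ and $1\le r\le n$.
\end{itemize}
Every tank has at most $nk+1$ users, and every player has at most $2+q2^k$ tanks.
The signal tanks within reach of one pair hold at most $\Sigma$ in total.

\subsection{The game value}\label{ss:val}

\begin{proposition}\label{prop:transfer}
The game $\mathcal G(\Phi,F,\eps)$ has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item $D=0$.
\item If $\viol(\Phi)=0$, some admissible profile has $J^i\le5C_0F^{-2}$ for all $i$.
\item $V\ge\viol(\Phi)-1-5\eps N$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Assign to each member of a pair her private tank and half of the common tank.
This is more than $d$, so $z=-x$ is feasible in \eqref{eq:D}.

\smallskip
(b) Let $\sigma^*$ satisfy all constraints. Call the players $(v,r,\sigma^*(v))$
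\emph{leaders}. At distinct times in $(0,\delta)$, first every leader and then every
partner of a leader makes a jump of size $d$ that cancels her initial position.

A leader finds her private and common tanks full, so she has at least $6L$ within
reach. Her jump multiplies each of her tanks by at least $1-d/(6L)\ge1/3$. Her
partner then finds a full private tank and at least $L$ in the common tank. Since
$d<4L$, the second jump is feasible. It leaves at least $3L(1-d/(4L))=3W/2$ in the
partner's private tank. Finally, the tank $(C,\sigma^*|_C)$ is affected only by the
jumps of $nk$ leaders, so it keeps at least $3^{-nk}Z=W$. Thus at time $\delta$ every
player has a tank holding at least $W$.

After time $\delta$, each player $i$ applies the control of Lemma \ref{lem:one},
with budget $F$, to $B^i_t-B^i_\delta$. No tank loses more than $(nk+1)F=W/2$ in
this phase, so the profile is admissible. For $t\ge\delta$, $X^i_t$ is the sum of
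$B^i_\delta$ and the controlled process of Lemma \ref{lem:one}. Hence
\[
\limsup_{\delta\to0}\ \E\int_0^\infty e^{-t}(X^i_t)^2dt\le C_0F^{-2}
\quad\text{for every } i .
\]
Since $(X^i-\bar X)^2\le2(X^i)^2+2\|X\|^2/N$, the claim holds for small $\delta$.

\smallskip
(c) Fix an admissible profile. We may assume $J\le N$, since $\viol(\Phi)\le N$. We
examine the fuel levels at time $\eps$.

\smallskip
\noindent{\bf Step 1: few pairs are late.}
Call a pair \emph{late} if its members together consume less than $2d-\Lambda$ during
$[0,\eps]$. Let $G_t$ be the difference of their positions, and $\beta_t$ the
difference of their Brownian motions. A late pair has $|G_t-\beta_t|>\Lambda$ on
$[0,\eps]$. Therefore
\[
\eps\Lambda^2\,\mathbf 1_{\{\text{late}\}}\le2\int_0^\eps(G_t^2+\beta_t^2)\,dt .
\]
Sum over the pairs, of which there are at most $N/2$, and use \eqref{eq:proj}. The
number $N_{\rm late}$ of late pairs satisfies
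\[
\eps\Lambda^2\,\E N_{\rm late}\le4e^{\eps}J+\eps^2N\le6N .
\]
By the choice of $\Lambda$, it follows that $q\,\E N_{\rm late}\le\eps N$.

\smallskip
\noindent{\bf Step 2: the private tanks define an assignment.}
A pair that is not late has taken at least $2d-\Lambda-\Sigma$ from its own three
tanks. These tanks therefore hold at most
\[
9L-2d+\Lambda+\Sigma=L+4W+\Lambda+\Sigma=L\Big(1+\frac1{nk}\Big).
\]
In particular,
\begin{equation}\label{eq:rho}
s^{(v,r,0)}_\eps+s^{(v,r,1)}_\eps\le\rho:=\frac13\Big(1+\frac1{nk}\Big).
\end{equation}
For each variable $v$ put $\Pi_{v,b}=\prod_{r=1}^ns^{(v,r,b)}_\eps$. Let
$\sigma^*(v)$ be the value of $b$ that maximizes $\Pi_{v,b}$, taking $0$ in a tie.
This defines a random assignment $\sigma^*$.

Suppose that no pair of $v$ is late. Then \eqref{eq:rho} gives
$\Pi_{v,b}\le\rho^n$ for both values of $b$. With the inequality of arithmetic and
geometric means, it also gives $\Pi_{v,0}\Pi_{v,1}\le(\rho/2)^{2n}$. Hence
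\begin{equation}\label{eq:Pi}
\Pi_{v,\sigma^*(v)}\le\rho^n,\qquad \Pi_{v,1-\sigma^*(v)}\le2^{-n}\rho^n .
\end{equation}

\noindent{\bf Step 3: violated constraints have almost no fuel.}
Let $C$ be violated by $\sigma^*$, and suppose that none of its variables has a late
pair. Every $\sigma$ accepted by $C$ differs from $\sigma^*$ at some variable of
$C$. By Lemma \ref{lem:product} and \eqref{eq:Pi},
\[
Y^{(C,\sigma)}_\eps\le Z\prod_{v\in C}\Pi_{v,\sigma(v)}
\le2^{-n}(3\rho)^{nk}W\le3\cdot2^{-n}W .
\]
Player $C$ has at most $2^k$ tanks, so $S^C_\eps\le\eps$ by \eqref{eq:n}.

Each late pair affects at most $q$ constraints. Thus $U=\{i:S^i_\eps\le\eps\}$ has
at least $\viol(\Phi)-qN_{\rm late}$ elements on every path. By Step 1,
$\E|U|\ge\viol(\Phi)-\eps N$. Lemma \ref{lem:dry} with $t_0=\eps$ now gives
\[
J\ge(1-4\eps)\,\E(|U|-1)^+\ge\E|U|-1-4\eps N\ge\viol(\Phi)-1-5\eps N . \qedhere
\]
\end{proof}

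\begin{corollary}\label{cor:gap}
Let $\eta\in(0,1/2)$. Suppose that $\eps\le\eta/8$, $5C_0F^{-2}\le\eta$ and
$m\ge2np/\eps$. Then $\mathcal G(\Phi,F,\eps)$ is $\eta$-good if $\viol(\Phi)=0$,
and $\eta$-bad if $\viol(\Phi)\ge(1-\eps)m$.
\end{corollary}

\begin{proof}
The first claim is part (b). For the second, $1\le2np\le\eps N$, so
$m\ge(1-\eps)N$ and $\viol(\Phi)\ge(1-2\eps)N$. Part (c) gives $V\ge(1-8\eps)N$.
\end{proof}

\subsection{Hardness for the $N$-player game}\label{ss:thr}
We use the following known result.

\begin{theorem}[\cite{ALMSS,AS,Fei,Raz}]\label{thm:pcp}
For every $\eps>0$ there are integers $k$ and $q_0$ such that, among
$(k,q_0)$-systems, it is NP-hard to distinguish $\viol(\Phi)=0$ from
$\viol(\Phi)\ge(1-\eps)m$.
\end{theorem}

This is the hardness of Label Cover with bounded degree and bounded alphabets,
obtained by parallel repetition from Max-3SAT(5). See \cite[Section 3]{DKR} for the
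construction. To get the Boolean form, write the labels in binary and let each
constraint reject invalid codes.

\begin{theorem}[Approximation threshold]\label{thm:main}
For every $\eta\in(0,1/2)$ there is a constant $K$ such that it is NP-hard to
distinguish $\eta$-good from $\eta$-bad instances, even when
\begin{itemize}[leftmargin=2em]
\item $D=0$;
\item every row and every column of $A$ has at most $K$ ones;
\item all $x^i$ and $y^j$ are integers of absolute value at most $K$.
\end{itemize}
Consequently, unless $\mathrm P=\mathrm{NP}$, there is no $c<1/2$ for which $V$ can
be computed in polynomial time with additive error $cN$.
\end{theorem}

\begin{proof}
Take $\eps=1/\lceil8/\eta\rceil$, an integer $F$ with $5C_0F^{-2}\le\eta$, and
$k,q_0$ from Theorem \ref{thm:pcp}. These determine $n$. Given a $(k,q_0)$-system
with $m_0$ constraints, repeat each constraint $\mu=2nk/\eps$ times. The result is a
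$(k,\mu q_0)$-system $\Phi$ with the same least fraction of violated constraints.
Since $p\le km_0$, it has $m=\mu m_0\ge2np/\eps$ constraints. Hence
Corollary \ref{cor:gap} applies. The game $\mathcal G(\Phi,F,\eps)$ is built in
polynomial time and has $D=0$. Its degrees and data are bounded in terms of $\eta$.

For the last claim take $\eta<1/2-c$. An estimate with error at most $cN$ is below
$N/2$ on good instances and above $N/2$ on bad ones.
\end{proof}

Without bounds on the degrees and the data, even the order of magnitude of $V$ is
hard to find.

\begin{theorem}\label{thm:mult}
Fix $\gamma\in(0,1)$. For instances with integer data written in binary, it is
NP-hard to approximate $V$ within a factor $2^{N^{1-\gamma}}$.
\end{theorem}

\begin{proof}
Take a 3-SAT formula with three distinct variables in each clause, and repeat each
clause three times. This gives a $(3,m)$-system $\Phi$ with $\viol(\Phi)=0$ or
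$\viol(\Phi)\ge3$. We may assume that $m+p$ is large. Put
\[
R=(9(m+p))^{\lceil1/\gamma\rceil},\qquad F=1/\eps=2^R .
\]
Then \eqref{eq:n} gives $n\le4R$, so $N\le9Rp\le R^{1+\gamma}$. All data have $O(R)$
bits, and the game is built in polynomial time.

By Proposition \ref{prop:transfer}, $V\le5C_0N4^{-R}\le2^{-R}$ if the formula is
satisfiable, and $V\ge2-5N2^{-R}\ge1$ otherwise. Since
$2N^{1-\gamma}\le2R^{1-\gamma^2}<R$, an approximation within the stated factor
separates the two cases.
\end{proof}

\section{Hardness from a Common Starting Point}\label{sec:origin}

We now take $x=0$, so that all demand for fuel comes from the noise. The choice to
be made is which players should economize in order to protect the tanks of others.

\subsection{Construction of the network}
A \emph{covering instance} has a finite ground set and a nonempty family of
requirements. Each requirement has a nonempty list of \emph{options}, and each
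option is a set of one or two elements. A subset $H$ of the ground set is a
\emph{cover} if every requirement has an option contained in $H$. Let $\OPT\ge1$ be
the least size of a cover. Let $\nu$ be the maximum of the number of elements, the
total length of the lists, and a sufficiently large absolute integer.

We define a game in which all players start at $0$.
\begin{itemize}[leftmargin=2em,itemsep=3pt]
\item Each element $v$ has a \emph{group} of $2\nu^2$ players. Each member has a
private tank of size $\nu^3$. The group also has a common tank of size $\nu^4$, used
only by its members.
\item Each requirement has two players.
\item Each option $O$ of each requirement has a signal tank of size $\nu^3$. Its
users are the two players of that requirement and all members of the groups of the
elements of $O$.
\end{itemize}
This game has $N\le4\nu^3$ players.

\subsection{The game value}

\begin{proposition}\label{prop:cover}
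There are absolute constants $c_1,c_2>0$ such that
$c_1\OPT\le\nu^2V\le c_2\OPT$.
\end{proposition}

\begin{proof}
{\bf Step 1: the upper bound.}
Let $H$ be a smallest cover. Every player uses the control of Lemma \ref{lem:one}.
The budget is $\nu^2/32$ in the groups of $H$, $\nu^3/2$ in the other groups, and
$\nu^3/8$ for the players of the requirements.

Every private tank stays at least half full. A group of $H$ consumes at most
$\nu^4/16$, so its common tank stays above $\nu^4/2$. Such a group therefore takes at
most a fraction $2/\nu$ of its consumption from any one signal tank. Hence the tank
of an option contained in $H$ loses at most
\[
2\cdot\frac{\nu^4}{16}\cdot\frac2\nu+2\cdot\frac{\nu^3}8=\frac{\nu^3}2 .
\]
Every player thus has a tank that stays at least half full, and the profile is
admissible. By \eqref{eq:proj},
\[
V\le C_0\Big(2\nu^2\,\OPT\cdot\frac{32^2}{\nu^4}
+2\nu^3\cdot\frac4{\nu^6}+2\nu\cdot\frac{64}{\nu^6}\Big)
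\le c_2\,\frac{\OPT}{\nu^2}.
\]

\noindent{\bf Step 2: the groups that economize must form a cover.}
Fix an admissible profile. Now let $H$ be the random set of elements whose group
consumes less than $3\nu^4$ during $[0,1]$. The common and signal tanks of a group
hold at most $2\nu^4$. So if $v\notin H$, its group has taken at least $\nu^4$ from
private tanks, which means that $\sum_i(1-s^i_1)\ge\nu$ over the group. Then
$\prod_is^i_1\le e^{-\nu}$. By Lemma \ref{lem:product}, the tank of every option
containing $v$ holds at most $\nu^3e^{-\nu}$ at time $1$.

If $H$ is not a cover, both players of some requirement therefore have
$S^i_1\le\nu^4e^{-\nu}\le1/4$. Lemma \ref{lem:dry} gives
\[
J\ge\frac1{4e}\,\PP(H\text{ is not a cover}).
\]
If this probability is at least $1/2$, then $J\ge1/(8e)\ge1/\nu\ge\OPT/\nu^2$. We may
thus assume that $\PP(|H|\ge\OPT)\ge1/2$.

\smallskip
\noindent{\bf Step 3: economizing is costly.}
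For an interval $I$, let $\omega_I(g)=\min_{c\in\R}\|g-c\|_{L^2(I)}$. This is a
seminorm. Let $\beta$ be the difference of two independent Brownian motions. The
variable $\omega_{(0,1]}(\beta)$ has a positive mean $a$ and a finite variance. Fix
an integer $\kappa\ge(12/a)^2$.

Split each group into $\nu^2$ pairs, and split $(0,1]$ into half-open intervals of
length $\ell=1/(\kappa\nu^4)$. A \emph{cell} is a pair together with an interval.
Each group has $Q=\kappa\nu^6$ cells. For a pair, let $G$ and $\beta$ be the
differences of the positions and of the Brownian motions. If the pair consumes $u$
during $I$, then $G-\beta$ varies by at most $u$ on $I$. Hence
\begin{equation}\label{eq:cell}
\|G\|_{L^2(I)}\ge\omega_I(G)\ge\omega_I(\beta)-u\sqrt\ell .
\end{equation}

The variables $\omega_I(\beta)$ of different cells are independent. By scaling, each
has the law of $\ell\,\omega_{(0,1]}(\beta)$. Their sum over the cells of a group has
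mean $Q\ell a=a\nu^2$. By Chebyshev's inequality, it is below $a\nu^2/2$ with
probability $O(1/Q)$. There are at most $\nu$ groups. So with probability at least
$3/4$, the sum is at least $a\nu^2/2$ for every group.

On this event, take $v\in H$ and sum \eqref{eq:cell} over the cells of its group. The
right sides add up to at least $a\nu^2/2-3\nu^4\sqrt\ell\ge a\nu^2/4$. By the
Cauchy--Schwarz inequality,
\[
\sum_{\text{pairs of }v}\int_0^1G_t^2\,dt\ge\frac{(a\nu^2/4)^2}{Q}
=\frac{a^2}{16\kappa\nu^2}.
\]
With probability at least $1/4$, this holds for at least $\OPT$ groups. By
\eqref{eq:proj}, $J\ge a^2\OPT/(128e\kappa\nu^2)$.
\end{proof}

\subsection{Hardness for the $N$-player game}
When all options are singletons, the covering problem is Hitting Set. It is NP-hard
to approximate within a factor $c'\log\nu$, for some $c'>0$ \cite{RS}. When the
options are pairs, the problem includes Min-Rep. For each $\gamma\in(0,1)$, Min-Rep
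has no polynomial time approximation within a factor $2^{\log^{1-\gamma}\nu}$ unless
$\mathrm{NP}\subseteq\mathrm{QP}$, where QP is deterministic quasi-polynomial time
\cite{Kor}. Since $N\le4\nu^3$, Proposition \ref{prop:cover} transfers both results
to the game. The constant factors are absorbed by changing $c'$ or $\gamma$.

\begin{theorem}\label{thm:origin}
Consider instances with $x=0$ and integer fuel levels written in unary.
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item For some $c>0$, it is NP-hard to approximate $V$ within a factor $c\log N$.
\item Unless $\mathrm{NP}\subseteq\mathrm{QP}$, there is no $\gamma\in(0,1)$ for which
$V$ can be approximated within a factor $2^{\log^{1-\gamma}N}$ in polynomial time.
\end{enumerate}
\end{theorem}

\section{Comparing Game Values with Local Formulas}\label{sec:compare}

\subsection{Two networks with the same local structure}
Say that two instances have \emph{the same local structure} if their players and
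tanks can be divided into types with the following properties.
\begin{itemize}[leftmargin=2em]
\item Each type has the same number of members in both instances.
\item The type of a player or tank determines its initial position or level, and its
number of neighbors of each type. These values are the same in both instances.
\end{itemize}
Players of the same type then have the same fuel within reach. More generally, the
labeled trees obtained by unfolding the two networks from such players agree to
every depth.

\begin{theorem}\label{thm:local}
For every $\eta\in(0,1/2)$ there are two instances with $D=0$ and the same local
structure, one $\eta$-good and the other $\eta$-bad. They have three types of players
and four types of tanks. Any estimate of $V$ that depends only on the local structure
has error at least $(1/2-\eta)N$ on one of them.
\end{theorem}

\begin{proof}
Choose $\eps$ and $F$ as in the proof of Theorem \ref{thm:main}, and choose $k$ with
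$2^{1-k}\le\eps$. Take $p=k$ variables. For $w\in\{0,1\}^k$, let $C_w$ be the
constraint that accepts exactly $w$ and its complement. Let $m=\mu2^k$, where the
integer $\mu$ is so large that $m\ge2np/\eps$, and put $q=m$.

Let $\Phi_1$ consist of $m$ copies of $C_{(0,\dots,0)}$. Let $\Phi_2$ consist of
$\mu$ copies of $C_w$ for each $w$. Then $\viol(\Phi_1)=0$ and
$\viol(\Phi_2)=(1-2^{1-k})m$. By Corollary \ref{cor:gap}, the first game is
$\eta$-good and the second is $\eta$-bad. Both have $D=0$.

The player types are given by the initial positions $d$, $-d$ and $0$. The tank types
are the private tanks of players at $d$, the private tanks of players at $-d$, the
common tanks and the signal tanks. The numbers of each type agree in the two games.
In both games, a player at $\pm d$ has one private tank, one common tank and exactly
$m$ signal tanks, one for each constraint. A player at $0$ has two signal tanks. A
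common tank has one user at $d$ and one at $-d$. Since $n$ is even, a signal tank has
$nk/2$ users at $d$, $nk/2$ users at $-d$, and one user at $0$. So the local
structures agree.
\end{proof}

\subsection{The explicit formula}
Let $S=\sum_ja_{ij}y^j$. At $x=0$, the cost of player $i$ stated in
\cite[Theorem 6.1]{GTX} is $p_N(0)+A_N(S)$, in the notation of that paper. For
$h(z)=z^2$ and $\alpha=1$, the formulas of \cite[Section 4.1]{GTX} give
\[
p_N(0)+A_N(S)=\frac{N-1}N\,(1+z\sinh z-\cosh z),\qquad
\sqrt{\frac{2(N-1)}N}\;S=\int_z^{z_0}\frac{u\,du}{u-\tanh u},
\]
where $z_0>0$ solves $z_0\tanh z_0=1$. As $S\to\infty$, this cost is asymptotic to
$9/(4S^2)$, uniformly in $N$.

In the games of Section \ref{sec:origin}, every player has $S\ge\nu^3$, and
$N\le4\nu^3$. These expressions therefore add up to $O(\nu^{-3})$, whereas
$V\ge c_1\nu^{-2}$. For large $\nu$ they are not the costs of any admissible profile.
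So the conclusion of \cite[Theorem 6.1]{GTX} does not extend to all networks, even
from the origin. Theorems \ref{thm:main} and \ref{thm:origin} limit the accuracy with
which any efficiently computable replacement can approximate $V$.

We leave open the complexity of finding an arbitrary $\eps$-NE, and the best
approximation factor when $x=0$.

\section*{Appendix A}

\begin{proof}[Proof of Lemma \ref{lem:one}]
For $l\ge0$ put $b_l=2^{l+4}/F$ and $F_l=2^{-l-1}F$. Then $b_lF_l=8$ and
$\sum_lF_l=F$. Let $l^*$ be the least $l$ with $b_l>1$. The control works in stages.
In stage $l<l^*$, reflect the process at $\pm b_l$ until the amount $F_l$ has been
spent. In stage $l^*$, apply no control. The total variation is at most $F$, and
stage $l$ starts in $[-b_l,b_l]$.

Let $l<l^*$. Consider Brownian motion reflected at $\pm b_l$, from any starting point
in this interval, and let $K_t$ be the fuel spent by time $t$. It\^o's formula for its
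square gives
\[
2b_l\,\E K_t\le t+b_l^2\le t+1 .
\]
By Markov's inequality, the duration $\theta$ of the stage satisfies
$\PP(\theta\le t)\le(t+1)/16$. Hence
\[
\E e^{-\theta}=\int_0^\infty e^{-t}\,\PP(\theta\le t)\,dt\le\frac18 .
\]
By the strong Markov property, the starting time $T_l$ of stage $l$ satisfies
$\E e^{-T_l}\le8^{-l}$ for all $l\le l^*$.

The conditional cost of stage $l$, discounted to $T_l$, is at most $b_l^2$ if
$l<l^*$. It is at most $b_l^2+1\le2b_l^2$ if $l=l^*$. The total cost is therefore at
most
\[
\sum_{l\ge0}2\cdot8^{-l}b_l^2=4b_0^2=1024\,F^{-2}. \qedhere
\]
\end{proof}

\end{document}
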